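\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{thmtools,thm-restate}

\spnewtheorem{myclaim}{Claim}{\itshape}{\rmfamily}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intSol}{Sol.\!int}
\DeclareMathOperator{\fracSol}{Sol.\!frac}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sens}{sens}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Tight Sensitivity and Proximity Bounds for the Bin Packing ILP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study Integer Linear Programs (ILPs) whose columns are the integral points of a polytope in $\mathbb{R}^d$ and whose largest coefficient is $\Delta$. Berndt, Jansen, and Lassota (SOFSEM 2021) showed that the \emph{sensitivity} and the \emph{proximity} of such programs can be as large as $\Delta^{\Theta(d)}$. Their examples carry over to the configuration ILP of Bin Packing only through an artificial objective function that switches off most configurations. This left open whether the actual objective, the number of bins, admits better bounds.

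We prove that both measures remain exponential for the actual objective, and we determine their growth rate. In the worst case, each is $(\Delta-1)^{(1+o(1))d}$ as $d\to\infty$, uniformly for all $\Delta\ge3$. For general polytopes we also raise the exponents of the earlier examples, $d-1$ for sensitivity and about $d/15$ for proximity, to the optimal value $d$.
\end{abstract}

\section{Introduction}

Many algorithms rely on the fact that closely related Integer Linear Programs (ILPs) have nearby optimal solutions. Two measures make this precise. Consider the program $\min\{c^\top x\mid Ax=b,\ x\in\Z^n_{\ge0}\}$ with $A\in\Z^{d\times n}$, and let $\Delta=\norm{A}_\infty$ be the largest absolute entry of $A$. We write $\intSol(A,b,c)$ for its optimal solutions and $\fracSol(A,b,c)$ for those of its linear relaxation. With $\dist(X,Y)=\max_{x\in X}\min_{y\in Y}\norm{x-y}_\infty$, the \emph{sensitivity} and the \emph{proximity} are, as in~\cite{BJL},
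\begin{align*}
\sens(A,b,b',c)&=\dist(\intSol(A,b,c),\intSol(A,b',c)),\\
\prox(A,b,c)&=\dist(\fracSol(A,b,c),\intSol(A,b,c)).
\end{align*}
We use these terms only when the optima exist. The classical upper bounds are due to Cook et al.

\begin{proposition}[Theorems 1 and 5 in~\cite{Cook}]\label{p:cook}
If all subdeterminants of $A$ are at most $\delta$ in absolute value, then $\prox(A,b,c)\le n\delta$ and $\sens(A,b,b',c)\le(\norm{b-b'}_\infty+2)\,n\delta$.
\end{proposition}

In packing and scheduling these bounds are applied to configuration ILPs. There they govern, for instance, the migration factor of online algorithms~\cite{EL,SSS}.

Berndt, Jansen, and Lassota~\cite{BJL} constructed non-negative polytopish ILPs (defined below) with sensitivity and proximity $\Delta^{\Theta(d)}$. In terms of the number $d$ of rows, their examples have sensitivity $\Delta^{d-1}$ and proximity about $\Delta^{d/15}$. They embed these examples into the configuration ILP of Bin Packing by giving cost $0$ to $O(d)$ chosen configurations and cost $1$ to all others. They conclude that a better bound for Bin Packing would have to exploit its actual objective $c=\one$, the number of bins.

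We show that this objective does not lower the growth rate. In the next two theorems, $d_0$ and the hidden constants are absolute.

\begin{restatable}{theorem}{thmsens}\label{t:sens}
For each $\Delta\ge3$ and each $d\ge d_0$, there are $d$ item sizes whose configuration matrix $A$ has $\norm{A}_\infty=\Delta$, and right-hand sides $b,b'\in\Z^d_{\ge0}$ with $\norm{b-b'}_1=1$, such that
$\sens(A,b,b',\one)\ge(\Delta-1)^{d-O(d^{3/4})}$.
\end{restatable}

\begin{restatable}{theorem}{thmprox}\label{t:prox}
For each $\Delta\ge3$ and each $d\ge d_0$, there are $d$ item sizes whose configuration matrix $A$ has $\norm{A}_\infty=\Delta$, and a right-hand side $b\in\Z^d_{\ge0}$, such that
$\prox(A,b,\one)\ge(\Delta-1)^{d-O(d^{3/4})}$.
The bound is witnessed by an optimal vertex of the relaxation.
\end{restatable}

The error term improves to $O(\sqrt{d\log d})$ for fixed $\Delta$, and to $O(\log^2 d)$ for $\Delta\ge d$. Neither the base $\Delta-1$ nor the leading term $d$ of the exponent can be increased, whatever the objective.

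\begin{restatable}{theorem}{thmupper}\label{t:upper}
Let $A$ be the configuration matrix of $d$ item sizes with $\norm{A}_\infty=\Delta\ge3$. For all $c$ and all $b,b'$ with $\norm{b-b'}_1=1$, both $\sens(A,b,b',c)$ and $\prox(A,b,c)$ are at most
\[
\min\Bigl\{4\tbinom{d+\Delta}{d}(\Delta-1)^d,\ 2d\,(8\Delta)^d\Bigr\}.
\]
\end{restatable}

Taking the first term for $\Delta\le\sqrt d$ and the second otherwise gives the upper bound $(\Delta-1)^{d+O(d/\log d)}$. So the worst-case sensitivity and the worst-case proximity of Bin Packing are both
\[
(\Delta-1)^{(1+o(1))d}\qquad\text{as $d\to\infty$, uniformly in $\Delta\ge3$.}
\]
With three items per bin they are already $2^{(1+o(1))d}$. For general polytopes, a small change to a matrix of~\cite{BJL} sharpens both theorems of that paper in every dimension $d\ge2$.

\begin{theorem}\label{t:general}
For each $\Delta\ge2$ and each $d\ge2$, there are a polytopish matrix $A\in\{0,\dots,\Delta\}^{d\times(d+1)}$ and $b,b'\in\Z^d_{\ge0}$ with $\norm{b-b'}_1=1$ such that $\sens(A,b,b',0)\ge\Delta^d-1$ and $\prox(A,b,0)\ge\Delta^d-1$.
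\end{theorem}

For fixed $d$ this matches Proposition~\ref{p:cook} up to a constant factor.

\paragraph*{Polytopish Programs and the Configuration ILP}
Following~\cite{BJL}, an ILP and its matrix are \emph{polytopish} if the columns are exactly the integral points of a polytope. A Bin Packing instance consists of distinct sizes $s_1,\dots,s_d\in(0,1]$ and multiplicities $b\in\Z^d_{\ge0}$. A \emph{configuration} is a vector $k\in\Z^d_{\ge0}$ with $s^\top k\le1$. The \emph{configuration matrix} $A$ has all configurations as its columns, so it is polytopish. The configuration ILP~\cite{GG} is
\[
\min\{\one^\top x\mid Ax=b,\ x\in\Z^n_{\ge0}\}.
\]
If some $j$ items fit into a bin, then so do $j$ copies of the smallest size. Hence $\Delta=\norm{A}_\infty$ is also the largest number of items in a bin.

Under the objective $\one$, unwanted configurations have to be excluded by the sizes alone. Moreover, every repacking preserves the total size, so a chain of geometrically growing exchanges cannot simply end, as it does in~\cite{BJL}. We use almost all item types for such a chain. The main work is to close it with only $o(d)$ further types without creating a shortcut.

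\paragraph*{Related Work}
For optimal vertices of the relaxation, Eisenbrand and Weismantel~\cite{EW} proved the proximity bound $d(2d\Delta+1)^d$. Bounds in terms of subdeterminants were improved by Lee et al.~\cite{Lee} and Celaya et al.~\cite{Celaya}. Recently, Aliev et al.~\cite{Aliev} obtained the Euclidean bound $\sqrt{\det(AA^\top)}-1$ and showed that it is asymptotically tight, and Kuhlmann and Xu~\cite{KX} found sharp bounds for one and two rows. The lower-bound examples in these works are not configuration ILPs. Alon and V\~u~\cite{AV} constructed $0/1$ matrices whose inverses have entries $d^{(1/2+o(1))d}$. General ILPs can therefore have superexponential sensitivity for fixed $\Delta$, which Theorem~\ref{t:upper} rules out for Bin Packing.

For the objective $\one$, the closest result we know is due to Jansen and Klein~\cite{JKcone}. In their instances, an optimal packing needs $2^{2^{\Omega(d)}}$ bins whose configurations are not vertices of the integer hull of the knapsack polytope. There $\Delta$ is itself at least doubly exponential in $d$, whereas our bounds hold for every $\Delta\ge3$. Jansen et al.~\cite{JOPT} showed that optimal packings may need $2^{\Omega(d)}$ distinct configurations. The recent unbounded additive integrality gaps~\cite{OpenAI,DA} compare objective values rather than solution vectors.

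Several of our tools are borrowed. The geometric chain comes from~\cite{BJL}. Merging several equations into one knapsack constraint is classical, and it is used for Bin Packing in~\cite{JOPT}. Binary addition chains and hashing modulo a prime are standard. Theorem~\ref{t:upper} combines a circuit bound proved here with the exchange argument of~\cite{Cook}. Its second term is the argument of~\cite{EW}, carried out in the $\ell_1$-norm.

\section{Sensitivity of ILPs}

We begin with the short example for general polytopes and then turn to Bin Packing. Both constructions are reused in Section~\ref{s:prox}. Logarithms are binary, $e_i$ is a unit vector, and $g^+,g^-\ge0$ are the positive and negative parts of $g=g^+-g^-$.

\subsection{Sensitivity of General ILPs}\label{s:general}

Let $\Delta,d\ge2$ and consider the following matrix with columns $A_0,\dots,A_d$:
\begin{equation*}\tag{I}
A=\begin{pmatrix}
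\Delta&\Delta-1&\Delta&\Delta&\cdots&\Delta\\
0&\Delta&1&0&\cdots&0\\
0&0&\Delta&1&\cdots&0\\
\vdots&\vdots&&\ddots&\ddots&\vdots\\
0&0&\cdots&0&\Delta&1
\end{pmatrix}\in\Z^{d\times(d+1)}.
\end{equation*}

\begin{myclaim}\label{c:polytopish}
The only integral points of $\conv\{A_0,\dots,A_d\}$ are $A_0,\dots,A_d$.
\end{myclaim}
\begin{proof}
The reflection $p_1\mapsto\Delta-p_1$ of the first coordinate preserves $\Z^d$. It maps $A_0$ to $0$ and the other columns to the bidiagonal matrix of~\cite{BJL}, which has determinant~$1$. So every integral point has integral barycentric coordinates. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{t:general}, sensitivity]
The system $Ag=0$ reads $g_1=\Delta\sum_{i=0}^dg_i$ and $g_i=-\Delta g_{i-1}$ for $i\ge2$. Its solutions are the multiples of the vector $g$ with
\[
g_i=(-1)^{d-i}\Delta^i\quad(1\le i\le d),\qquad g_0=(-1)^{d-1}-\sum_{i=1}^dg_i.
\]
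Here $g_0<0$, since $\sum_{i\ge1}g_i\ge\Delta^d-\Delta^{d-1}\ge2$. Put $x=g^+-e_d$, $x'=g^--e_0$, $b=Ax$, and $b'=Ax'$. Then $b'-b=A_d-A_0$ is a unit vector.

The real solutions for $b$ are $x-tg$, and those for $b'$ are $x'+tg$. In both cases, non-negativity of the coordinates $0$ and $d$ forces $0\le t<1$. As the entries of $g$ sum to $\pm1$, integrality forces $t=0$. So $x$ and $x'$ are the unique integral solutions, and $x_d-x'_d=\Delta^d-1$. By Claim~\ref{c:polytopish}, $A$ is polytopish. \qed
\end{proof}

\subsection{Sensitivity of the Bin Packing ILP}

Fix $\Delta\ge3$. A \emph{weight system} is a finite set $T$ of integer vectors of a common dimension with $0\in T$. Its elements will be the item types. A vector $k\in\Z^T_{\ge0}$ is \emph{full} if
\[
\sum_{t\in T}k_t=\Delta\qquad\text{and}\qquad\sum_{t\in T}k_t\,t=0.
\]
Let $F$ be the matrix whose columns are all full vectors. We say that $T$ has \emph{gap} $R$ if there are an integer vector $\psi$, indexed by the full vectors, and a positive integer $M\ge R\norm{\psi}_1$ such that
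\begin{description}
\item[(G1)] $\psi^\top g\in M\Z$ for every integral $g\in\ker F$, and
\item[(G2)] $\psi^\top g\ne0$ for some integral $g\in\ker F$.
\end{description}
In this case every integral $g\in\ker F$ satisfies
\begin{equation}\label{e:gap}
\psi^\top g\ne0\quad\Longrightarrow\quad|\psi^\top g|\ge M\ \text{ and }\ \norm{g}_\infty\ge R.
\end{equation}
We first turn such a system into a Bin Packing instance. A solution is called \emph{perfect} if it uses only full vectors.

\begin{myclaim}\label{c:instance}
Let $T$ have gap $R$ and $|T|\le d$. There are $d$ rational sizes with $\norm{A}_\infty=\Delta$, a right-hand side $b^*$, and perfect integral solutions $x,x'$ for $b^*$ with $\psi^\top x\ne\psi^\top x'$ such that the following holds.
\begin{enumerate}
\item[(a)] Every full vector is a configuration of total size $1$. If a right-hand side has a perfect integral solution, then its optimal solutions, integral or fractional, are exactly the perfect ones.
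\item[(b)] If $x_k\ge1$, then every optimal integral solution $\hat x$ for $b^*-k$ is perfect and satisfies $\psi^\top(\hat x+e_k)=\psi^\top x$. The same holds with $x'$ in place of $x$.
\end{enumerate}
\end{myclaim}
\begin{proof}
Choose a rational vector $\theta$ that is not orthogonal to any non-zero difference of two elements of $T$, nor to any non-zero sum of $\Delta$ elements of $T$ (repetitions allowed). Scale it so that $|\theta^\top t|<\frac1{\Delta(\Delta+1)}$ for all $t\in T$. Give type $t$ the size
\[
s_t=\frac1\Delta+\theta^\top t\in\Bigl(\frac1{\Delta+1},\frac1{\Delta-1}\Bigr).
\]
These sizes are distinct. If $|T|<d$, add further sizes from the same interval. They always get multiplicity $0$, so no solution uses them. At most $\Delta$ items fit into a bin and $s_0=1/\Delta$, so $\norm{A}_\infty=\Delta$.

A multiset of types from $T$ has total size exactly $1$ if and only if it is full. Hence every fractional solution $z$ for a right-hand side $b$ supported on $T$ has $\one^\top z\ge s^\top b$, with equality if and only if $z$ is perfect. This gives (a).

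By (G2), some right-hand side has two perfect integral solutions with different values of $\psi$, namely $Fg^+=Fg^-$. Let $b^*$ be such a right-hand side with the fewest items, and let $x,x'$ be the two solutions. If $x_k\ge1$, then $x-e_k$ is a perfect solution for $b^*-k$. So $\hat x$ is perfect by (a), and the minimality of $b^*$ gives $\psi^\top\hat x=\psi^\top(x-e_k)$. The argument for $x'$ is the same. \qed
\end{proof}

It remains to find small weight systems with a large gap. We give one construction for large $\Delta$ and one for small $\Delta$.

\paragraph*{Many Items per Bin}
Here we reserve $h$ places in each bin of the chain for \emph{markers}. They prescribe the remaining content modulo $h$ different numbers.

\begin{myclaim}\label{c:large}
Let $h\ge2$ and $\Delta\ge h+3$. Let $p_1,\dots,p_h$ be pairwise coprime positive integers, and let $m\ge1$ be odd with $m+1<2p_1\cdots p_h$. There is a weight system with gap $(\Delta-h-1)^m$ and at most $m+2+2h+4\sum_ip_i$ elements.
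\end{myclaim}
\begin{proof}
Put $N=\Delta-h$ and $r=N-1\ge2$. In $\Z^{\{0,\dots,m\}}$ define
\[
a_0=Ne_0,\qquad a_j=e_{j-1}+re_j\quad(1\le j\le m),\qquad a_{m+1}=Ne_m.
\]
Solving coordinate by coordinate, and using that $m$ is odd, we see that $\sum_jg_ja_j=0$ holds if and only if
\begin{equation}\label{e:chain}
g_j=-N(-r)^{j-1}g_0\quad(1\le j\le m)\qquad\text{and}\qquad g_{m+1}=r^mg_0.
\end{equation}

The weights have $h$ blocks of coordinates, where block $i$ is indexed by the residues modulo $2p_i$. Let $\pi_i$ be the linear map that sends $e_j$ to the unit vector of the residue of $j$ in block $i$. The system $T$ consists of
\begin{itemize}
\item the \emph{main types} $\pi_1(e_j)+\dots+\pi_h(e_j)$, with \emph{index} $j\in\{0,\dots,m\}$,
\item the \emph{markers} $-\pi_i(a_j)$, of which at most $2p_i+2$ are distinct for each block $i$,
\item all unit vectors and the zero vector.
\end{itemize}
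This gives the stated size. The least common multiple of the moduli is $2p_1\cdots p_h>m+1$, so the main types are distinct.

Consider a full vector that contains a main item. It contains a marker for each block, and hence at most $N$ non-markers. A marker contributes $-N$ to the coordinate sum of its block, and a non-marker contributes at most $1$ to each block. So there is exactly one marker $-\pi_i(a_{j_i})$ per block, and there are $N$ further items that each contribute to all blocks. As $h\ge2$, these are main items. Their multiplicity vector $v\in\Z_{\ge0}^{\{0,\dots,m\}}$ satisfies $\pi_i(v)=\pi_i(a_{j_i})$ for all $i$.

We show that $v$ is one of the $a_j$. All moduli are even, so $v$ and all $a_{j_i}$ have the same number of items with odd index. This number is $0$ for $a_0$ and $N$ for $a_{m+1}$. For the other $a_j$ it is $1$ if $j$ is even and $r$ if $j$ is odd. These four values are distinct.
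\begin{itemize}
\item If the number is $0$, then all $j_i=0$. Every index in $v$ is then $0$ modulo all $2p_i$, so $v=a_0$. In the same way, the value $N$ gives $v=a_{m+1}$.
\item Otherwise all $j_i$ lie in $\{1,\dots,m\}$ and have the same parity. The $r$ items of $v$ with this parity have an index congruent to $j_i$ modulo $2p_i$ for each $i$, so they share one index $j$. The index $j'$ of the last item is congruent to $j-1$ modulo $2p_1\cdots p_h$. Since $|j'-(j-1)|\le m+1$, we get $j'=j-1$ and $v=a_j$.
\end{itemize}
Thus the full vectors with a main item are exactly $k_0,\dots,k_{m+1}$, where $k_j$ consists of the main items $a_j$ and the markers $-\pi_1(a_j),\dots,-\pi_h(a_j)$.

Let $\psi$ be the unit vector of the column $k_{m+1}$, and let $M=r^m$. In any kernel vector of $F$, the rows of the main types force the coefficients $g_j$ of the columns $k_j$ to satisfy~\eqref{e:chain}. This proves (G1).

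For (G2), let $k_j^i$ be the full vector that consists of the marker $-\pi_i(a_j)$, the $N$ unit vectors summing to $\pi_i(a_j)$, and $h-1$ zeros. Take the $g_j$ from~\eqref{e:chain} with $g_0=1$. Then
\[
\sum_{j=0}^{m+1}g_j\Bigl(k_j-\sum_{i=1}^hk_j^i\Bigr)=0.
\]
Indeed, the markers cancel in each bracket. The main items and the unit vectors cancel because $\sum_jg_ja_j=0$. The zeros cancel because $\sum_jg_j=0$, as all $a_j$ have the same coordinate sum. In this relation $k_{m+1}$ has coefficient $r^m\ne0$. \qed
\end{proof}

\paragraph*{Few Items per Bin}
For small $\Delta$ we cannot afford markers in every bin. Put $q=\Delta-1$. The integers $1,-q,q^2,\dots$ form a chain without markers, but they grow too fast to be tied together by few additional types. We therefore reduce them modulo a prime $P$ after every $\ell$ steps.

Let $3\le\Delta\le d^{1/4}$ and let $d$ be sufficiently large. With an absolute constant $c_0$ fixed below, set
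\begin{gather*}
G=\lceil(\Delta+2)\log(10d)\rceil,\quad K=(\Delta+1)G,\quad\eta=2\Delta\cdot4^K,\quad E=\sqrt{dK\log\Delta},\\
\ell=\Bigl\lceil\frac{E}{\log\Delta}\Bigr\rceil,\quad S=\Bigl\lfloor\frac{d-c_0E}{\ell+1}\Bigr\rfloor,\quad m=S\ell,\quad M=q^m.
\end{gather*}
Then $K=O(\sqrt d\log d)$ and $K\le E=o(d)$. Moreover $SK\le dK/\ell\le E$ and $m=d-O(E)$.

Number the pairs $(s,t)$ with $0\le s<S$ and $0\le t\le\ell$ lexicographically by $j=0,\dots,N$, so that $N+1=S(\ell+1)$. For $j=(s,t)$ put
\[
y_j=(-1)^s(-q)^{s\ell+t}.
\]
Thus $y_0=1$, $|y_N|=M$, and $y_{(s+1,0)}=-y_{(s,\ell)}$. None of these numbers depends on the prime.

Now let $P<2^K$ be a prime, and let $u_s\in\{1,\dots,P\}$ be congruent to $y_{(s,0)}$ modulo $P$. With $Q=(-q)^\ell$, define the \emph{chain} and its \emph{joints} by
\[
v_{(s,t)}=(-q)^tu_s,\qquad J_s=-(Qu_s+u_{s+1})\quad(0\le s<S-1).
\]
Then $v_0=1$, $v_j\equiv y_j\pmod P$, and $P$ divides every $J_s$.

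To close the chain we use binary addition chains. For an integer $a\ge1$ let
\[
C(a)=\bigl\{\alpha\lfloor a/2^i\rfloor\bigm|\alpha\in\{\pm1,\pm2\},\ i\ge0\bigr\}.
\]
This set contains $0$, $1$, and $a$, and it has at most $4\log a+5$ elements. The \emph{frame} $Z$ is the union of the following dilated sets, over all admissible $s$:
\begin{equation*}\tag{II}
C(P),\quad P\cdot C(q^\ell),\quad P\cdot C(u_s),\quad PQ\cdot C(u_s),\quad J_s\cdot C(P),\quad v_N\cdot C(P).
\end{equation*}
It is symmetric and contains $0$, $v_0$, $v_N$, and all joints. Its size is $O(\ell\log\Delta+SK)=O(E)$, with a constant independent of $c_0$. We fix $c_0$ so that $|Z|\le c_0E$. Then
\[
T=Z\cup\{v_0,\dots,v_N\}\subseteq\Z
\]
is a weight system with at most $d$ elements. We do not assume that the listed numbers are distinct.

\begin{myclaim}\label{c:rigid}
Let $\gamma\colon Z\to\mathbb{R}$ satisfy $\gamma(1)=0$, and $\gamma(z_1)+\gamma(z_2)+\gamma(z_3)=0$ for all $z_1,z_2,z_3\in Z$ with $z_1+z_2+z_3=0$. Then $\gamma=0$.
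\end{myclaim}
\begin{proof}
The hypothesis gives $\gamma(0)=0$ and $\gamma(-z)=-\gamma(z)$. Hence $\gamma(z+z')=\gamma(z)+\gamma(z')$ whenever $z,z',z+z'\in Z$. Each non-zero element of $C(a)$ is reached from $1$ inside $C(a)$ by doubling, adding $1$, and negating. So on a set $t\cdot C(a)$ from (II) we have $\gamma(tz)=z\gamma(t)$ for all $z\in C(a)$. In particular, $\gamma$ vanishes on this set if $\gamma(t)=0$ or $\gamma(ta)=0$.

Go through (II) from left to right. From $\gamma(1)=0$ we get $\gamma(P)=0$ and then $\gamma(PQ)=0$, so $\gamma$ vanishes on the sets of the first four kinds. For the last two kinds, use $PJ_s=-(PQu_s+Pu_{s+1})$ and $Pv_N=PQu_{S-1}$. \qed
\end{proof}

Next we choose $P$ so that no shortcut arises. A \emph{term} is a pair $\pm(v_j,2^Ky_j)$, or a pair $(z,0)$ with $z\in Z$. Its first entry is its \emph{weight} and its second entry is its \emph{label}. Write $|Y|_M$ for the distance from $Y$ to $M\Z$. We call $P$ \emph{good} if every list of at most $\Delta$ terms with total weight $0$ has a total label $Y$ with $|Y|_M\le\eta$.

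\begin{myclaim}\label{c:prime}
There is a good prime $P<2^K$.
\end{myclaim}
\begin{proof}
Suppose that $P$ is not good, and take a violating list. Delete all terms $(z,0)$ with $P\mid z$. The total label $Y$ is unchanged, and the total weight is still divisible by $P$. By (II), each remaining term has one of the forms
\[
\pm(v_j,2^Ky_j),\qquad(\alpha\lfloor P/2^i\rfloor,0),\qquad(\alpha\lfloor P/2^i\rfloor v_N,0)
\]
with $\alpha\in\{\pm1,\pm2\}$ and $0\le i<K$. The \emph{pattern} of the list records the form of each term together with its sign and $j$, or with $\alpha$ and $i$. Over all primes there are at most $(2d+8K+1)^\Delta\le(10d)^\Delta$ patterns, and the pattern determines $Y$.

Split the bit positions $0,\dots,K-1$ into $\Delta+1$ intervals of length $G$. For each pattern, fix an interval $I$ that contains none of its at most $\Delta$ indices $i$. For these indices put
\[
\rho_i=\begin{cases}2^K\lfloor P/2^i\rfloor&\text{if $i$ lies above $I$,}\\-2^{K-i}\,(P\bmod2^i)&\text{if $i$ lies below $I$.}\end{cases}
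\]
In both cases $\rho_i\equiv2^K\lfloor P/2^i\rfloor\pmod P$ and $|\rho_i|\le4^K$. Furthermore, $\rho_i$ depends only on the bits of $P$ outside $I$.

Multiply the total weight by $2^K$ and use $v_j\equiv y_j\pmod P$. It follows that $P$ divides
\[
X=Y+\rho+\rho'y_N,
\]
where $\rho$ and $\rho'$ are the sums of the numbers $\alpha\rho_i$ over the terms of the second and the third form, respectively. We have $|\rho|,|\rho'|\le\eta$. If $X=0$, then $|y_N|=M$ gives $|Y|_M\le\eta$, contrary to the choice of the list. So $0<|X|\le3\eta M$, and $X$ has at most $\log(3\eta M)=O(d\log d)$ prime divisors.

The integer $X$ is determined by the pattern and the $K-G$ bits of $P$ outside~$I$. The number of primes below $2^K$ that are not good is therefore at most
\[
(10d)^\Delta\cdot2^{K-G}\cdot O(d\log d)=2^K\cdot O\Bigl(\frac{\log d}{d}\Bigr).
\]
By Chebyshev's estimate there are $\Omega(2^K/K)$ primes below $2^K$. Since $K=O(\sqrt d\log d)$, one of them is good when $d$ is large. \qed
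\end{proof}

\begin{myclaim}\label{c:small}
If $P$ is good, then $T$ has gap $q^{d-O(E)}$.
\end{myclaim}
\begin{proof}
Define $\lambda\colon T\to\Z$ as follows. On $Z$ it is $0$. For $t\in T\setminus Z$ let $\lambda(t)=2^Ky_j$, where $j$ is the least index with $v_j=t$. Every pair $(t,\lambda(t))$ is a term. Applying goodness to the two terms $(v_j,\lambda(v_j))$ and $-(v_j,2^Ky_j)$ gives
\begin{equation}\label{e:label}
|\lambda(v_j)-2^Ky_j|_M\le\eta\qquad(0\le j\le N).
\end{equation}

For a full vector $k$, let $\psi_k$ be an integer of least absolute value that is congruent to $\sum_tk_t\lambda(t)$ modulo $M$. Then $\psi^\top\equiv\lambda^\top F\pmod M$, which gives (G1). Goodness yields $|\psi_k|\le\eta$. There are at most $d^\Delta$ full vectors, so $\norm{\psi}_1\le d^\Delta\eta=2^{O(K)}$. Since $M=q^{d-O(E)}$ and $K\le E$, it remains to prove (G2).

Suppose that (G2) fails. The kernel of $F$ is spanned by integral vectors, so $\psi$ lies in the row space of $F$. That is, there is $\gamma\colon T\to\mathbb{R}$ with $\psi_k=\sum_tk_t\gamma(t)$ for all full $k$. Replacing $\gamma(t)$ by $\gamma(t)-t\gamma(1)$ preserves this, so we may assume $\gamma(1)=0$. We have $\psi_k=0$ whenever $k$ is supported on $Z$. The full vector of $\Delta$ zeros gives $\gamma(0)=0$. Any three elements of $Z$ with sum $0$ form a full vector together with $\Delta-3$ zeros. By Claim~\ref{c:rigid}, $\gamma$ vanishes on $Z$.

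For each $j<N$ there is a full vector $k(j)$ that links $v_j$ to $v_{j+1}$. If $j=(s,t)$ with $t<\ell$, it consists of $q$ copies of $v_j$ and one of $v_{j+1}$, and we put $q_j=q$. If $t=\ell$, it consists of $v_j$, $v_{j+1}$, $J_s$, and $\Delta-3$ zeros, and we put $q_j=1$. As $\gamma$ and $\lambda$ vanish on $Z$,
\[
q_j\gamma(v_j)+\gamma(v_{j+1})=\psi_{k(j)}\equiv q_j\lambda(v_j)+\lambda(v_{j+1})\pmod M.
\]
We read this recurrence in both directions. Going up from $\gamma(v_0)=\lambda(v_0)=0$ shows that each $\gamma(v_j)$ is an integer congruent to $\lambda(v_j)$ modulo $M$. Going down from $\gamma(v_N)=0$, the inequality $|\gamma(v_j)|\le\eta+|\gamma(v_{j+1})|$ shows $|\gamma(v_j)|\le N\eta$. With~\eqref{e:label} we obtain
\[
|2^Ky_j|_M\le(N+1)\eta\le d\eta\qquad(0\le j\le N).
\]
However, some $j$ has $|y_j|=q^{\lfloor m/2\rfloor}$. As $K=o(m)$, this $j$ satisfies $d\eta<2^K|y_j|\le M/2$ for large $d$, a contradiction. \qed
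\end{proof}

Together, the two constructions cover all values of $\Delta$.

\begin{myclaim}\label{c:all}
For $\Delta\ge3$ and $d\ge d_0$, there is a weight system with at most $d$ elements and gap $R=(\Delta-1)^{d-O(d^{3/4})}\ge2\Delta$. The error term can be replaced by $O(\sqrt{d\log d})$ for fixed $\Delta$, and by $O(\log^2d)$ for $\Delta\ge d$.
\end{myclaim}
\begin{proof}
If $\Delta\le d^{1/4}/\log d$, use Claims~\ref{c:prime} and~\ref{c:small}. Here $E=O(\Delta\sqrt{d\log d\log\Delta})$. This is $O(d^{3/4})$, and it is $O(\sqrt{d\log d})$ for fixed $\Delta$.

Otherwise $\Delta\ge5$, and we use Claim~\ref{c:large} with $h=2$, $p_1=\lceil\sqrt d\rceil$, and $p_2=p_1+1$. Take the largest odd $m$ for which the size bound is at most $d$. Then $m=d-O(\sqrt d)$, and the gap is
\[
(\Delta-3)^m\ge(\Delta-1)^m\,2^{-O(d/\Delta)}=(\Delta-1)^{m-O(d/(\Delta\log\Delta))}=(\Delta-1)^{d-O(d^{3/4})}.
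\]
If $\Delta\ge d$, let $p_1,\dots,p_h$ instead be the primes up to $2\log d$. Their product exceeds $d$ for large $d$, and their sum is $O(\log^2d)$. So $m=d-O(\log^2d)$, and the gap is at least $(\Delta-1)^m2^{-O(h)}$ with $h=O(\log d)$.

In all cases $R\ge(\Delta-1)^3\ge2\Delta$ once $d_0$ is large enough. \qed
\end{proof}

We can now prove the lower bound on the sensitivity.

\thmsens*
\begin{proof}
Apply Claim~\ref{c:instance} to the system of Claim~\ref{c:all}. Choose $k$ with $x_k\ge1$ and a type $t$ that occurs in $k$. Put $b'=b^*-k$ and $b=b'+e_t$.

Delete the $\Delta-1$ items $k-e_t$ from the packing $x'$, wherever they lie. This gives a packing $x''$ of $b$ into $\one^\top x'$ bins with $\norm{x''-x'}_\infty\le\Delta-1$. The items of $b$ have total size $\one^\top x'-1+s_t>\one^\top x'-1$, so $x''$ is optimal.

Let $\hat x$ be any optimal integral solution for $b'$. By Claim~\ref{c:instance}(b), $\hat x+e_k-x'$ is an integral kernel vector of $F$ on which $\psi$ does not vanish. By~\eqref{e:gap} its $\ell_\infty$-norm is at least $R$. Hence $\norm{x''-\hat x}_\infty\ge R-\Delta\ge R/2$. \qed
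\end{proof}

The definition of sensitivity allows the starting solution to be chosen badly. In our instances, choosing it well does not help either.

\begin{corollary}
For $\Delta\ge3$ and $d\ge d_0$, consider a deterministic online algorithm that keeps an optimal packing while items of the sizes from Theorem~\ref{t:sens} arrive. On some input, a single arrival makes it change $(\Delta-1)^{d-O(d^{3/4})}$ bins.
\end{corollary}
\begin{proof}
Choose $k,k'$ with $x_k\ge1$ and $x'_{k'}\ge1$. First present the coordinatewise minimum of $b^*-k$ and $b^*-k'$. At most $\Delta$ further arrivals complete the input to either of these two instances. By Claim~\ref{c:instance}(b) and~\eqref{e:gap}, the two final packings differ by at least $R-1$ in some coordinate. So one of these at most $2\Delta$ arrivals changes that coordinate by at least $(R-1)/(2\Delta)$. \qed
\end{proof}

The corollary concerns exact optima. Approximately optimal packings can be maintained with polynomial migration~\cite{JKrobust}.

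\section{Proximity of ILPs}\label{s:prox}

The same instances have large proximity. In each case it suffices to exhibit a suitable fractional solution.

\subsection{Proximity of General ILPs}

\begin{proof}[of Theorem~\ref{t:general}, proximity]
Take the matrix (I) and $g$, $x$, $b$ as in Section~\ref{s:general}. The vector
\[
z=x-(1-\Delta^{-d})g=\Delta^{-d}g^+-e_d+(1-\Delta^{-d})g^-
\]
satisfies $Az=b$, $z\ge0$, and $z_d=0$. It is optimal for $c=0$. The only integral solution is $x$, and $x_d=\Delta^d-1$. \qed
\end{proof}

\subsection{Proximity of the Bin Packing ILP}

\thmprox*
\begin{proof}
Apply Claim~\ref{c:instance} to the system of Claim~\ref{c:all}. By~\eqref{e:gap} we have $\norm{x-x'}_\infty\ge R\ge2$. After possibly exchanging $x$ and $x'$, there is thus a $k$ with $x_k\ge2$. Put
\[
b=b^*-k,\qquad z=\tfrac12(x+x')-e_k\ge0.
\]
The right-hand side $b$ has the perfect integral solution $x-e_k$. As $z$ is perfect too, it is an optimal fractional solution by Claim~\ref{c:instance}(a). By Claim~\ref{c:instance}(b), all optimal integral solutions $\hat x$ for $b$ have the same value $\beta=\psi^\top\hat x=\psi^\top(x-e_k)$. On the other hand,
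\[
|\psi^\top z-\beta|=\tfrac12|\psi^\top(x'-x)|\ge M/2.
\]
The optimal face of the relaxation is a polytope, so one of its vertices $z^*$ also satisfies $|\psi^\top z^*-\beta|\ge M/2$. Therefore $\norm{z^*-\hat x}_\infty\ge M/(2\norm{\psi}_1)\ge R/2$ for every $\hat x$. \qed
\end{proof}

\section{Upper Bounds for the Bin Packing ILP}

This section shows that $q=\Delta-1$ is the correct base. Subdeterminants do not reveal this, since a configuration matrix can contain $\Delta$ times the identity matrix. We bound the denominators of inverse matrices instead.

\begin{myclaim}\label{c:denominator}
Let $q\ge2$, and let $B\in\Z_{\ge0}^{r\times r}$ be non-singular with all column sums at most $q+1$. Then $\tau B^{-1}$ is integral for some positive integer $\tau\le3q^r$.
\end{myclaim}
\begin{proof}
Call row $i$ \emph{heavy} if it has an entry of at least $q$, and select one column with such an entry. As $2q>q+1$, different heavy rows select different columns. The column selected by $i$ is $qe_i$ or $qe_i+e_j$, where $j=i$ is allowed. In the second case draw an arc $i\to j$. All out-degrees are at most $1$, so the directed cycles, including loops, are disjoint. List the rows on cycles and their selected columns first. Then
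\[
B=\begin{pmatrix}B_1&B'\\0&B_2\end{pmatrix}
\]
with square blocks $B_1,B_2$ of orders $r_1+r_2=r$.

The matrix $B_1$ is block diagonal, and a cycle of length $l$ contributes a block with determinant $q^l-(-1)^l$. Let $\tau_1$ be the product of these numbers over the \emph{distinct} cycle lengths. Then $\tau_1B_1^{-1}$ is integral and
\[
\tau_1\le q^{r_1}\prod_{l\ge1}(1+2^{-l})\le3q^{r_1}.
\]

Next we show $|\det B_2|\le q^{r_2}$. The remaining arcs are acyclic. So, in a suitable order, the heavy rows of $B_2$ and their selected columns form a triangular matrix with diagonal entries $q$. Use these columns to clear the heavy rows in all other columns of $B_2$. An entry is divided by $-q$ each time it moves along an arc, until it reaches a non-heavy row or disappears.

Consider an unselected column of $B_2$. Before the elimination, let $\sigma$ be the sum of its entries in heavy rows and let $w$ be its part in the other rows. Then $\norm{w}_\infty\le q-1$ and $\norm{w}_1\le q+1-\sigma$. After the elimination, its Euclidean norm is at most $\norm{w}_2+\sigma/q$. This is at most $q$ in every case:
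\begin{align*}
\sigma=0&:\quad\norm{w}_2\le\sqrt{(q-1)(q+1)}\le q,\\
\sigma=1&:\quad\norm{w}_2+1/q\le\sqrt{(q-1)q}+1/2\le q,\\
\sigma\ge2&:\quad\norm{w}_2+\sigma/q\le q+1-\sigma+\sigma/2\le q.
\end{align*}
The resulting matrix is block triangular. Each selected column contributes a factor $q$ to its determinant, and Hadamard's inequality for the other block gives $|\det B_2|\le q^{r_2}$.

The non-zero blocks of $B^{-1}$ are $B_1^{-1}$, $-B_1^{-1}B'B_2^{-1}$, and $B_2^{-1}$. Hence $\tau=\tau_1|\det B_2|$ has the required properties. \qed
\end{proof}

A \emph{circuit} of a matrix is a non-zero integral kernel vector with inclusion-minimal support whose entries have greatest common divisor $1$.

\begin{myclaim}\label{c:circuit}
Let $q\ge2$. Every circuit $g$ of a non-negative integer matrix with $d$ rows and column sums at most $q+1$ satisfies $\norm{g}_\infty\le3q^d$.
\end{myclaim}
\begin{proof}
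Let $g_j\ne0$. The other $r\le d$ columns in the support of $g$ are linearly independent. If $r=0$, then $|g_j|=1$. Otherwise choose $r$ rows on which they form a non-singular matrix $B$, and let $a$ be column $j$ restricted to these rows. On its support, $g$ equals $g_j\cdot(1,-B^{-1}a)$. With $\tau$ from Claim~\ref{c:denominator}, the vector $\tau\cdot(1,-B^{-1}a)$ is integral, so it is an integer multiple of $g$. Thus $|g_j|\le\tau\le3q^d$. \qed
\end{proof}

We use two standard facts. First, every kernel vector of an integer matrix with $n$ columns is a non-negative combination of at most $n$ circuits that are sign-compatible with it and supported inside its support. Second, we need the Steinitz lemma in the form of~\cite{GS}: for any norm on $\mathbb{R}^d$, vectors of norm at most $1$ that sum to zero can be ordered so that all partial sums have norm at most $d$.

\thmupper*
\begin{proof}
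For the sensitivity, let $z$ be an optimal integral solution for $b$. For the proximity, let $z$ be an optimal fractional solution for $b$ and set $b'=b$. In both cases let $x$ be an optimal integral solution for $b'$ that minimizes $\norm{x-z}_1$. We observe:
\begin{quote}
$(*)$ There is no non-zero integral $u\in\ker A$ such that each $u_j$ lies between $0$ and $x_j-z_j$.
\end{quote}
Otherwise $z+u$ and $x-u$ would be feasible for their respective programs. The optimality of $z$ would give $c^\top u\ge0$, so $x-u$ would be optimal and closer to $z$.

\emph{First bound.} The vector $(x-z,1)$ lies in the kernel of $(A\mid b-b')$. Claim~\ref{c:circuit} applies to this matrix after possibly negating the last column. Write $(x-z,1)$ as a non-negative combination of at most $n+1$ sign-compatible circuits. Each coefficient is at most $1$. For a circuit with last entry $0$ this follows from $(*)$, and otherwise it follows from the last coordinate. Since $n\le\binom{d+\Delta}{d}$ and $\binom{d+\Delta}{d}\ge4$,
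\[
\norm{x-z}_\infty\le3(n+1)q^d\le4\tbinom{d+\Delta}{d}(\Delta-1)^d.
\]

\emph{Second bound.} Before choosing $x$, replace $z$ by a vertex of $\{y\mid Ay=b,\ \lfloor z\rfloor\le y\le\lceil z\rceil\}$ that minimizes $c^\top y$. This keeps $z$ optimal, moves it by at most $1$ in the $\ell_\infty$-norm, and leaves at most $d$ fractional entries. Let $w$ be $x-z$ rounded towards zero. In both cases $-Aw$ is integral with $\norm{Aw}_1\le d\Delta$. So it is a sum of $d$ \emph{extra} integer vectors of $\ell_1$-norm at most $\Delta$.

Take these vectors together with $|w_j|$ copies of $\operatorname{sign}(w_j)A_j$ for each $j$. These $L=\norm{w}_1+d$ vectors sum to zero. By the Steinitz lemma they can be ordered so that all $L$ partial sums lie in the $\ell_1$-ball of radius $d\Delta$. This ball contains at most $2^d\binom{d\Delta+d}{d}\le(8\Delta)^d$ integral points.

If a point occurred $d+1$ times as a partial sum, the cyclic sequence would split into $d+1$ non-empty parts with sum zero. One part would contain no extra vector, contradicting $(*)$. Hence $\norm{x-z}_\infty\le L\le d(8\Delta)^d$. Adding $1$ for the initial replacement proves the bound. \qed
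\end{proof}

\end{document}
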